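# Nearly tight bounds on the subnetwork needed for a class of minimum rank-two cost path problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno's algorithms for the minimum rank-two cost path problem choose an optimal path from a list that does not depend on the cost function $f$. We determine how many arcs such a list must cover in a network with $n$ nodes, two specified terminals and no parallel arcs. If one of the two vectors characterizing $f$ is binary, then $\Omega(n^{3/2})$ arcs can be necessary, even for multiplicative $f$, and $O(n^{3/2}\log^3 n)$ arcs always suffice for all monotonic $f$ together. For acyclic and for undirected networks, the worst case is exactly $\Theta(n^{3/2})$. If the vector has integer components between $0$ and $B\leqslant n$, the worst case is $n^{3/2}B^{1/2}$ up to a polylogarithmic factor.

**Key words:** Global optimization, low rank monotonicity, parametric shortest path, lower bound, distance preserver.

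## 1. Introduction

Low rank monotonicity [12] often allows us to split a nonconvex problem into two tasks. We first generate candidate solutions from a few linear criteria, and only then evaluate the nonlinear cost. Kuno [13] did this for the problem of finding an $s$-$t$ path of minimum rank-two monotonic cost $f$ in a network with $n$ nodes and $m$ arcs. When one of the two criteria is binary, his algorithm PARAMETRIC_RHS takes $O(nm+n^2\log n)$ time. His other algorithm, PARAMETRIC_COST, handles quasiconcave $f$ by the parametric method of Karp and Orlin [9]. The motivating application is navigation, where $f$ expresses how a driver weighs distance against the number of intersections.

In both algorithms the candidates are independent of $f$, so an arc lying on no candidate can be deleted before the driver is known. How far can $m$ be reduced in this way? Since $n$ paths suffice, the evident bound is $O(n^2)$, which promises no reduction. In this paper, we show that the correct exponent is $3/2$. We construct a network in which $\Omega(n^{3/2})$ arcs are each indispensable to some driver, and prove that no network is worse by more than a factor $O(\log^3 n)$. The same exponent governs the memory needed to store the optimal routes in any form, provided the lengths are polynomially bounded. No complexity hypothesis is used.

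Related work has mainly concerned running time [10,14,15] or the number of parametric shortest paths [6]. The results closest to ours are on *distance preservers*, i.e., subgraphs containing a shortest path for each of $p$ given pairs of nodes. For weighted graphs, Coppersmith and Elkin [4] proved the bounds $O(n\sqrt p)$ and $\Omega((np)^{2/3})$; see [8,11] for later developments. At $p=n$, these are $O(n^{3/2})$ and $\Omega(n^{4/3})$. Their lower bound is too small for our purpose. Their upper bound does not apply, because it relies on all the chosen paths taking the same way between any two nodes, whereas optimal routes for different $f$ may separate and rejoin. As a by-product, we show that preservers for $p$ requests with limits on the number of arcs have worst-case size $n\sqrt p$, up to a polylogarithmic factor, for every $p\leqslant n^2$.

Section 2 formulates the question and states the main theorem. Section 3 gives the construction, and Section 4 proves the upper bounds. In Section 5, we discuss several pairs of terminals and the limits of the result.

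## 2. Sufficient arc sets

Let $G=(N,A)$ be a directed graph with $n\geqslant2$ nodes and without loops or parallel arcs. We assume that it contains a path from a specified node $s$ to another specified node $t$. Let $c^1,c^2\in Z^m$ be nonnegative, and let $X$ be the set of nonnegative flows of value one from $s$ to $t$. The problem studied in [13] is

$$\text{(MR2P)}\qquad \text{minimize}\ \{f(x)\mid x\in X\cap Z^m\}.$$

Here $f$ is *rank-two monotonic* on an open convex set including $X$. This means that $c^1$ and $c^2$ are linearly independent, and that $f(x)\geqslant f(y)$ whenever $c^1x\geqslant c^1y$ and $c^2x\geqslant c^2y$. A quasiconcave example is the *multiplicative cost*

$$f(x)=(c^1x+\alpha_1)(c^2x+\alpha_2),\qquad \alpha_1,\alpha_2>0. \tag{2.1}$$

With $G,s,t,c^1,c^2$ fixed, we call $A'\subseteq A$ *sufficient* if it contains an optimal path of (MR2P) for every rank-two monotonic $f$. We call the network *undirected* if the reverse of each arc is also an arc, with the same two costs. Throughout, $B$ is a positive integer bounding the components of $c^2$. The binary class of [13] is the case $B=1$.

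For a walk $P$, let $c^k(P)$ denote its total $c^k$-cost and $|P|$ its number of arcs. We call $P$ *efficient* if every walk $Q$ with the same ends and with

$$c^1(Q)\leqslant c^1(P),\qquad c^2(Q)\leqslant c^2(P)$$

satisfies both with equality and has $|Q|\geqslant|P|$. By substituting subwalks, we see that an efficient walk is an elementary path and that all its subpaths are efficient.

PROPOSITION 2.1. *There are at most $nB$ efficient $s$-$t$ paths whose arcs together form a sufficient set. If $B=1$, they can be found in $O(nm+n^2\log n)$ arithmetic operations.*

*Proof.* For each componentwise minimal pair $(c^1(P),c^2(P))$ among $s$-$t$ walks, choose a walk attaining it with the fewest arcs. This walk is efficient. Distinct minimal pairs have distinct second components in $[0,(n-1)B]$, so we choose at most $nB$ paths. Every $x\in X\cap Z^m$ decomposes into an $s$-$t$ path and cycles. Hence some chosen path is no worse than $x$ in both criteria, and therefore in $f$.

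If $B=1$, run PARAMETRIC_RHS with arc lengths $nc^1_e+1$. Within the stated time, it finds a shortest $s$-$t$ walk with $c^2$-cost $\lambda$, if there is one, for each $\lambda=0,\dots,n-1$ [13, Section 4]. Since efficient paths have fewer than $n$ arcs, this list contains an efficient path for each minimal pair. We discard the other walks. □

Our main result is the following.

THEOREM 2.2. *Let $n\geqslant20$ and $1\leqslant B\leqslant n$.*

*(a) There are an acyclic network and an undirected network, each with $n$ nodes, $c^2\in\{1,\dots,B\}^m$ and polynomially bounded $c^1$, in which $\Omega(n^{3/2}B^{1/2})$ arcs each lie on the unique optimal path for some multiplicative cost (2.1). Every sufficient set contains all these arcs.*

*(b) Every network with $n$ nodes and $c^2\in\{0,\dots,B\}^m$ has a sufficient set of $O(n^{3/2}B^{1/2}\log^3n)$ arcs, regardless of the size of $c^1$. The factor $\log^3 n$ can be omitted if the network is acyclic, or if it is undirected and $B=1$.*

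For $B=1$, the vector $c^2$ in (a) consists of ones, as in the navigation problem of [13].

## 3. Lower bound from a cylindrical network

As in [4], we use strict convexity to make straight lines shortest. We draw the lines on a cylinder, where they can use every connection between consecutive layers. Lines with the same ends but different slopes wind around the cylinder different numbers of times, and we let $c^2$ record this number. A parameter that counts crossings of a fixed curve also appears in Erickson [5]. The two chains that select the ends of a line are adapted from Kociumaka and Polak [10].

### 3.1. CYLINDRICAL NETWORK

Let $L$ be a positive integer, $w$ a positive multiple of $B$, and $q=w^2/B$. The nodes are

- $(k,y)$ for $0\leqslant k\leqslant L$ and $0\leqslant y<w$;
- $(k,y)'$ for $1\leqslant k\leqslant L$ and $0\leqslant y<w$;
- $s=s_0,s_1,\dots,s_{q-1}$ and $t=t_0,t_1,\dots,t_{q-1}$.

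Their number is

$$n_0=(2L+1)w+2w^2/B. \tag{3.1}$$

For $0\leqslant i<w^2$, write $i=wa_i+b_i$ with $0\leqslant a_i,b_i<w$, and put $b'_i=(b_i+La_i)\bmod w$. The arcs are as follows.

(i) For $1\leqslant k\leqslant L$ and $0\leqslant y,\sigma<w$, a *step arc* of slope $\sigma$ leaves $(k-1,y)$. It enters $(k,y+\sigma)$ if $y+\sigma<w$, and $(k,y+\sigma-w)'$ otherwise. There is also an arc from each $(k,y)'$ to $(k,y)$. All these arcs have $c^2$-cost $1$.

(ii) For $1\leqslant r<q$, there are arcs $(s_{r-1},s_r)$ and $(t_r,t_{r-1})$ of $c^2$-cost $B$.

(iii) For $0\leqslant i<w^2$, *entry arc* $i$ goes from $s_{\lfloor i/B\rfloor}$ to $(0,b_i)$, and *exit arc* $i$ goes from $(L,b'_i)$ to $t_{\lfloor i/B\rfloor}$. Both have $c^2$-cost $1+(i\bmod B)$.

This network is acyclic. Since $B$ divides $w$, indices with the same $\lfloor i/B\rfloor$ have the same $a_i$ and different $b_i$. Hence there are no parallel arcs.

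An $s$-$t$ path $P$ is determined by its entry arc $i$, its slopes $\sigma_1,\dots,\sigma_L$ and its exit arc $j$. If it visits $\kappa$ primed nodes, then

$$c^2(P)=(i+1)+(j+1)+L+\kappa,\qquad w\kappa=b_i+\sum_{k=1}^L\sigma_k-b'_j .$$

Putting $\xi_i=wi+b_i$ and $\eta_j=wj-b'_j$, we obtain

$$w\,c^2(P)=w(L+2)+\xi_i+\eta_j+\sum_{k=1}^L\sigma_k. \tag{3.2}$$

The right-hand side is separable in the choices made by $P$. Moreover, both $\xi_i$ and $\eta_i$ are strictly increasing in $i$, because $0\leqslant b_i,b'_i<w$.

For $0\leqslant\mu<w^2$, let $P^\mu$ be the path with $i=j=\mu$ and all slopes equal to $a_\mu$. It exists by the definition of $b'_\mu$. The step arc of slope $\sigma$ leaving $(k-1,y)$ lies on $P^\mu$ when $a_\mu=\sigma$ and $b_\mu\equiv y-(k-1)\sigma\pmod w$. Thus *the paths $P^\mu$ cover all $Lw^2$ step arcs*.

### 3.2. CHOICE OF THE LENGTHS

We first define an auxiliary arc cost $g$ by

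$$g_e=\begin{cases}
\sum_{r=1}^{i}(2r-1)(\xi_r-\xi_{r-1})&\text{if $e$ is entry arc } i\\[2pt]
\sum_{r=1}^{j}(2r-1)(\eta_r-\eta_{r-1})&\text{if $e$ is exit arc } j\\[2pt]
\sum_{r=1}^{\sigma}(2rw-1)&\text{if $e$ is a step arc of slope }\sigma\\[2pt]
0&\text{otherwise.}\end{cases}$$

LEMMA 3.1. *For each $\mu=0,\dots,w^2-1$, the path $P^\mu$ is the unique $s$-$t$ path minimizing $g(P)-2\mu w\,c^2(P)$.*

*Proof.* By (3.2), this quantity differs by a constant independent of $P$ from

$$\sum_{r=1}^{i}(2r-1-2\mu)(\xi_r-\xi_{r-1})+\sum_{r=1}^{j}(2r-1-2\mu)(\eta_r-\eta_{r-1})+\sum_{k=1}^L\sum_{r=1}^{\sigma_k}(2rw-1-2\mu).$$

In the first two sums, the $r$th term is negative for $r\leqslant\mu$ and positive for $r>\mu$. They are therefore minimized only by $i=\mu$ and $j=\mu$. In each remaining sum, the $r$th term is negative for $r\leqslant a_\mu$ and positive for $r>a_\mu$, so the sum is minimized only by $\sigma_k=a_\mu$. The path $P^\mu$ attains all these minima at once. □

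EXAMPLE 3.1. Let $w=L=2$ and $B=1$. Then $\xi=(0,3,4,7)$ and $\eta=(0,1,4,5)$, and we have:

| | $P^0$ | $P^1$ | $P^2$ | $P^3$ |
|---|---|---|---|---|
| $c^2$ | 4 | 6 | 9 | 11 |
| $g$ | **0** | 4 | 22 | 42 |
| $g-4c^2$ | −16 | **−20** | −14 | −2 |
| $g-8c^2$ | −32 | −44 | **−50** | −46 |
| $g-12c^2$ | −48 | −68 | −86 | **−90** |

Both $P^0$ and $P^2$ pass through $(0,0)$ and $(2,0)$, but they take different ways in between. This cannot happen to unique shortest paths for a single length function.

We now turn $g$ into a positive length. Let $\tau:N\to\{1,\dots,n_0\}$ be a topological numbering, and put

$$\Gamma=\max_e g_e+2w^3B,\qquad c^1_{uv}=g_{uv}-2w^3c^2_{uv}+n_0\Gamma\,(\tau(v)-\tau(u)).$$

These are positive integers. They are $O(n_0^7)$, since $\Gamma=O(w^5)$. The *undirected version* of the network is obtained by adding the reverse of every arc with the same two costs.

LEMMA 3.2. *Let $\lambda_\mu=2w(w^2-\mu)>0$. In both versions of the network, the incidence vector of $P^\mu$ is the unique minimizer of $c^1x+\lambda_\mu c^2x$ over $X\cap Z^m$.*

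*Proof.* All arc lengths are positive, so we need only compare elementary paths. An original arc $(u,v)$ and its reverse have length

$$n_0\Gamma\,|\tau(v)-\tau(u)|+(g_{uv}-2\mu w\,c^2_{uv}),$$

where the second term has absolute value at most $\Gamma$. Along an $s$-$t$ path without reverse arcs, the first terms sum to the constant $n_0\Gamma(\tau(t)-\tau(s))$. Among such paths, $P^\mu$ is the unique best by Lemma 3.1. If a path uses a reverse arc, the sum of its first terms is larger by at least $2n_0\Gamma$. Its second terms can save at most $2(n_0-1)\Gamma$ relative to $P^\mu$. □

*Proof of Theorem 2.2(a).* Fix $\mu$ and an integer $\alpha>c^1(P^\mu)c^2(P^\mu)$, and consider

$$(c^1x+\lambda_\mu\alpha)(c^2x+\alpha)=\lambda_\mu\alpha^2+\alpha\,(c^1x+\lambda_\mu c^2x)+(c^1x)(c^2x). \tag{3.3}$$

If we replace $P^\mu$ by any other feasible solution, the middle term rises by at least $\alpha$, by Lemma 3.2 and integrality. The last term falls by less than $\alpha$. Hence $P^\mu$ is the unique optimal solution for (3.3). When $w\geqslant2$, different values of $\mu$ give different unique minimizers in Lemma 3.2, so $c^1$ and $c^2$ are linearly independent.

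It remains to choose the parameters. Let

$$B'=\min\{B,\lfloor n/20\rfloor\}\geqslant B/40,\qquad L=\lfloor\sqrt{n/(5B')}\rfloor\geqslant2,\qquad w=LB',$$

and carry out the construction with $B'$ in place of $B$. By (3.1), $n_0\leqslant5L^2B'\leqslant n$, and we add isolated nodes to reach $n$. The paths $P^\mu$ cover $Lw^2=L^3B'^2=\Omega(n^{3/2}B^{1/2})$ step arcs. □

The bound cannot be evaded by storing something other than a subnetwork.

COROLLARY 3.3. *Suppose that a data structure, given $\alpha_1$ and $\alpha_2$, returns the node sequence of an optimal path for (2.1) without access to the network. It needs $\Omega(n^{3/2})$ bits in the worst case, even for acyclic networks in which $c^2$ consists of ones and $c^1$ is polynomially bounded.*

*Proof.* Take the acyclic network with $B=1$ and $w=L\geqslant 2$. For each head $v$ of a step arc, add two nodes $v^0,v^1$ and join each to $v$ by an arc with both costs $1$. Redirect each step arc entering $v$ to either $v^0$ or $v^1$. This gives $2^{L^3}$ networks on a common set of $O(L^2)$ nodes.

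In each of them, every $s$-$t$ path gains exactly $L$ in both costs. So the paths corresponding to $P^\mu$ remain uniquely optimal for (3.3), with one large $\alpha$ common to all these networks. Their node sequences reveal how every step arc was redirected. Hence the data structure must distinguish all $2^{L^3}$ networks. □

## 4. Upper bounds for unions of efficient paths

By Proposition 2.1, it is enough to bound the number of arcs covered by $p$ efficient paths. In this section their ends are arbitrary. Each proof exhibits a small arc set that contains all but a few arcs of each path, a viewpoint used for ordinary distances by Kogan and Parter [11].

### 4.1. ACYCLIC AND UNDIRECTED NETWORKS

The acyclic case is an elementary count. For the undirected case, we adapt the device of keeping the shortest edges at each node, which is familiar from weighted spanners [1].

PROPOSITION 4.1. *If $G$ is acyclic, or if $G$ is undirected and $c^2$ is binary, then any $p$ efficient paths cover $O(n\sqrt p)$ arcs.*

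*Proof.* If $G$ is acyclic, number its nodes topologically. At most $n\sqrt p$ arcs advance the number by $\sqrt p$ or less, and each path has at most $n/\sqrt p$ other arcs. The total is at most $2n\sqrt p$.

In the undirected case, we may assume $p\leqslant n^2$. Regard two opposite arcs as one edge, whose *type* is its $c^2$-cost. Put $d=\lceil\sqrt p\rceil$. At each node, mark the $d$ incident edges of each type with smallest $c^1$-cost, or all of that type if there are fewer. This marks at most $4nd$ arcs.

Let $e_1,\dots,e_r$ be the unmarked edges of one type along an efficient path, in order. For $1\leqslant i<r$, let $v_i$ be the last node of $e_i$ if $c^1_{e_i}\leqslant c^1_{e_{i+1}}$, and the first node of $e_{i+1}$ otherwise. Then $v_i$ has a set $N_i$ of $d$ neighbors joined to it by edges of this type and of $c^1$-cost at most $\min\{c^1_{e_i},c^1_{e_{i+1}}\}$.

Suppose that $j\geqslant i+3$ and $y\in N_i\cap N_j$. In both criteria, the walk $(v_i,y,v_j)$ costs no more than $e_{i+1}$ and $e_j$ together. The subpath from $v_i$ to $v_j$ contains these two edges and at least one more, which contradicts its efficiency. Thus $N_1,N_4,N_7,\dots$ are disjoint, and $r\leqslant3n/d+1$. The paths cover at most $4nd+2p(3n/d+1)=O(n\sqrt p)$ arcs. □

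### 4.2. RANDOM PARTITIONS

A general network has neither a topological order nor reversible arcs. We replace them by random partitions, one hierarchy for each scale of the second cost.

It is convenient to work with the positive costs

$$\ell_e=nc^1_e+1,\qquad h_e=nc^2_e+1.$$

If $P$ is efficient and $Q$ is a walk with the same ends, then

$$\ell(P)\leqslant\ell(Q)\quad\text{or}\quad h(P)\leqslant h(Q). \tag{4.1}$$

Indeed, if both inequalities failed, then $|P|<n$ and integrality would give $c^k(Q)\leqslant c^k(P)$ for $k=1,2$. Efficiency would then give $\ell(Q)\geqslant\ell(P)$, a contradiction.

We say that a partition of $V\subseteq N$ *separates* an arc if its ends both lie in $V$ but in different classes. The next lemma uses three known tools: the random ball carving of Calinescu, Karloff and Rabani [3], the choice between in-balls and out-balls used in directed decompositions such as [2], and the mixing of two costs into one length used by Haeupler, Hershkowitz and Zuzic [7]. Its essential feature is that each path needs only *one* exceptional subpath, and that this subpath belongs to a smaller scale.

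LEMMA 4.2. *Let $H>0$ and $V\subseteq N$ with $|V|\geqslant2$. There is a random partition of $V$ into classes of size at most $3|V|/4$ with the following property. Every efficient path $P$ has a possibly empty subpath $P[V,H]$, not depending on the random choices, such that*

*(i) $h(P[V,H])\leqslant H/2$;*

*(ii) for every subpath $R$ of $P$ with $h(R)\leqslant H$, the expected number of separated arcs of $R$ outside $P[V,H]$ is $O(\log n)$, with an absolute implied constant.*

*Proof.* *Step 1: a distance.* For $\beta\geqslant0$, let $\delta_\beta$ be the directed distance in the whole of $G$ for the arc length $8h/H+\beta\ell$. The *out-ball* and the *in-ball* of radius $\rho$ about $y\in V$ are

$$\{v\in V\mid\delta_\beta(y,v)\leqslant\rho\}\quad\text{and}\quad\{v\in V\mid\delta_\beta(v,y)\leqslant\rho\}.$$

Call $y$ *central* if both of its balls of radius $1$ have more than $3|V|/4$ nodes. Each finite distance between distinct nodes is continuous and nondecreasing in $\beta$, and tends to infinity with $\beta$. Since $3|V|/4>1$, the set of $\beta$ admitting a central node is compact. If it is nonempty, let $\beta$ be its maximum and fix a central node $z$. Otherwise let $\beta=0$. Write $\delta=\delta_\beta$.

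In either case, there is no central node for a slightly larger value of $\beta$. By continuity, every $y\in V$ therefore has an out-ball or an in-ball of $\delta$-radius $1/2$ with at most $3|V|/4$ nodes. Fix one such direction for each $y$.

*Step 2: ordered pieces.* Choose $\rho$ uniformly from $[0,1/2]$ and, independently, a uniformly random order of $V$. In this order, each $y$ takes as its *piece* all nodes not yet taken in its ball of radius $\rho$, in the fixed direction. The pieces partition $V$, and each has at most $3|V|/4$ nodes. List first the pieces from out-balls in the order of creation, and then the pieces from in-balls in the reverse order.

Suppose that the piece of $v$ is listed after that of $u$. The first ball containing either node then contains exactly one of them. By the rule of listing, it is an out-ball containing only $u$ or an in-ball containing only $v$.

To bound the first possibility, number the centers of out-balls $y_1,y_2,\dots$ by nondecreasing $\delta(y_i,u)$. If $y_i$ is the center in question, then

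$$\delta(y_i,u)\leqslant\rho<\delta(y_i,u)+\delta(u,v).$$

Also, $y_i$ precedes $y_1,\dots,y_{i-1}$ in the random order, since their balls contain $u$ as well. These two events have joint probability at most $2\delta(u,v)/i$. We sum over $i$, and treat in-balls in the same way using $\delta(v,y_i)$.

Now merge the list into three consecutive groups. The middle group is the first piece at which the cumulative size exceeds $|V|/2$. Each group has at most $3|V|/4$ nodes. If $\chi_1(v)\in\{1,2,3\}$ denotes the group of $v$, we have shown that

$$\Pr[\chi_1(v)>\chi_1(u)]\leqslant4(1+\ln n)\,\delta(u,v). \tag{4.2}$$

*Step 3: the partition.* If $z$ exists, choose $\theta$ uniformly from $[1,2]$. Let $\chi_2(v)$ be the indicator of $\delta(z,v)>\theta$, and $\chi_3(v)$ the indicator of $\delta(v,z)\leqslant\theta$. If $z$ does not exist, let $\chi_2\equiv0$ and $\chi_3\equiv1$. The triangle inequality gives

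$$\Pr[\chi_k(v)>\chi_k(u)]\leqslant\delta(u,v)\quad\text{for }k=2,3. \tag{4.3}$$

Put $K=\{v\in V\mid\chi_2(v)=0,\ \chi_3(v)=1\}$. Either $K=V$, or $|V\setminus K|<|V|/2$ by the centrality of $z$. The classes of our partition are $V\setminus K$ and the intersections of $K$ with the three groups, omitting empty sets. They have the required sizes.

Consider any path $R'$ of length at most $12$ with respect to $8h/H+\beta\ell$. Let $v_0,\dots,v_r$ be its nodes in $V$, in order, so that $\sum_i\delta(v_{i-1},v_i)\leqslant12$. By (4.2) and (4.3), the expected number of increases of each $\chi_k$ along this sequence is $O(\log n)$. A sequence with at most three values and $I$ increases has at most $2I+2$ decreases. Every separated arc changes some $\chi_k$. Hence

$$\text{the expected number of separated arcs of $R'$ is } O(\log n). \tag{4.4}$$

*Step 4: the exceptional subpath.* If $z$ does not exist, let $P[V,H]$ be empty. Since $\beta=0$, every $R$ in (ii) has length at most $8$, and (4.4) applies.

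Otherwise, consider the nonrandom set

$$K^+=\{v\in V\mid\delta(z,v)\leqslant2,\ \delta(v,z)\leqslant2\}\supseteq K.$$

Every separated arc has an end in $K^+$. If $P$ avoids $K^+$, none of its arcs is separated, and we let $P[V,H]$ be empty. If not, let $P'$ be the subpath of $P$ from its first to its last node in $K^+$. At most two separated arcs of $P$ lie outside $P'$. So if $h(P')\leqslant H/2$, we may take $P[V,H]=P'$.

Suppose finally that $h(P')>H/2$, and let $P[V,H]$ be empty. There is a walk $Q$ from the first node of $P'$ through $z$ to its last node with

$$8h(Q)/H+\beta\ell(Q)\leqslant4.$$

Thus $h(Q)\leqslant H/2<h(P')$, and (4.1) yields $\beta\ell(P')\leqslant\beta\ell(Q)\leqslant4$. For any $R$ in (ii), the common subpath of $R$ and $P'$ therefore has length at most $8+4=12$. Applying (4.4) to it proves (ii). □

### 4.3. GENERAL NETWORKS

We now pass each exceptional subpath to the next smaller scale. The hierarchies for different scales are built independently, which prevents the logarithmic losses from multiplying.

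THEOREM 4.3. *If $c^2\in\{0,\dots,B\}^m$, then any $p$ efficient paths cover $O(n\sqrt p\,\log^2n\,\log(nB))$ arcs.*

*Proof.* Choose an integer $J=O(\log(nB))$ such that $h(P)\leqslant2^J$ for every elementary path $P$. For each $j=0,\dots,J$, start from $N$ and apply Lemma 4.2 recursively with $H=2^j$ until only singletons remain. Use fresh randomness in every application. Let $\mathcal T_j$ be the family of all sets that arise, including $N$. Any two of its members are nested or disjoint. They fall into at most $\Lambda=1+\log_{4/3}n$ levels, each consisting of disjoint sets. Also put $\mathcal T_{J+1}=\{N\}$.

Let $d>0$. Define $S$ as the set of arcs having both ends in $U\cap V$ for some $j\in\{0,\dots,J\}$, $U\in\mathcal T_{j+1}$ and $V\in\mathcal T_j$ with $|U\cap V|\leqslant d$. For fixed $j$ and $U$, the maximal such sets $U\cap V$ are disjoint, so they contain at most $d|U|$ arcs. Therefore

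$$|S|\leqslant(J+1)\Lambda nd. \tag{4.5}$$

Fix an efficient path $P$. For $j\leqslant J$ and $V\in\mathcal T_j$, write $P_{j,V}=P[V,2^j]$, understood to be empty if $|V|=1$. Put $P_{J+1,N}=P$. In all cases $h(P_{j,V})\leqslant2^{j-1}$.

Call an arc of $P$ *pending at scale $j$* if, for some $V\in\mathcal T_j$, it has both ends in $V$ and lies on $P_{j,V}$. Every arc of $P$ is pending at scale $J+1$. None is pending at scale $0$, because $h_e\geqslant1$.

Hence each arc $e$ of $P$ is pending at some scale $j+1$ but not at scale $j$. Let $U\in\mathcal T_{j+1}$ witness the former, and let $V$ be the smallest member of $\mathcal T_j$ containing both ends of $e$. Then

$$e\text{ lies on }P_{j+1,U},\text{ lies outside }P_{j,V},\text{ and is separated by the partition of }V. \tag{4.6}$$

If $e\notin S$, we also have $|U\cap V|>d$.

To count these arcs, fix $j$, a level of $\mathcal T_{j+1}$ and a level of $\mathcal T_j$. Condition on $\mathcal T_{j+1}$ and on the sets of $\mathcal T_j$ down to the chosen level. For $U$ and $V$ in the two chosen levels, the intersections $U\cap V$ are disjoint, so at most $n/d$ of them have more than $d$ nodes. For each such pair, $R=P_{j+1,U}$ is a fixed subpath with $h(R)\leqslant2^j$, while the partition of $V$ is still random. By Lemma 4.2(ii), the expected number of arcs satisfying (4.6) is $O(\log n)$.

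Summing over $j$ and the two levels, we find that the expected number of arcs of $P$ outside $S$ is

$$O\big((J+1)\Lambda^2(n/d)\log n\big). \tag{4.7}$$

The union of the given $p$ paths does not depend on the random choices. By (4.5) and (4.7), its size is

$$O\big((J+1)\,(nd\log n+p\,(n/d)\log^3n)\big).$$

Taking $d=\sqrt p\,\log n$ completes the proof. □

*Proof of Theorem 2.2(b).* Apply Theorem 4.3, or Proposition 4.1 in the two special cases, to the $p\leqslant nB\leqslant n^2$ paths of Proposition 2.1. □

## 5. Concluding remark

For the binary class of [13], one run of PARAMETRIC_RHS yields a subnetwork with $O(n^{3/2}\log^3n)$ arcs that serves every cost function. On this subnetwork, the time bound $O(nm+n^2\log n)$ becomes $O(n^{5/2}\log^3n)$. In the worst case, no deletion of arcs made before $f$ is known can bring $nm$ below the order of $n^{5/2}$, even if $f$ is promised to be multiplicative. If $c^1$ is polynomially bounded, the subnetwork occupies $O(n^{3/2}\log^4n)$ bits, which nearly matches Corollary 3.3. These lower bounds concern reduction and storage; they do not bound the time needed to solve a single instance.

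The same arguments apply to several pairs of terminals. Let a *request* $(u,v,k)$ ask for a $c^1$-shortest path among the $u$-$v$ paths with at most $k$ arcs.

COROLLARY 5.1. *Let $n\geqslant3$ and $1\leqslant p\leqslant n^2$. Any $p$ feasible requests can be answered within a subnetwork of $O(n\sqrt p\,\log^3n)$ arcs, and of $O(n\sqrt p)$ arcs if the network is acyclic or undirected. In both of these special cases, $\Omega(n\sqrt p)$ arcs can be necessary.*

*Proof.* Let $c^2$ consist of ones. An optimal answer with the fewest arcs is efficient, so Section 4 gives the upper bounds.

For the lower bound, take either version of the network in Section 3 with

$$B=1,\qquad w=\min\{\lfloor\sqrt p\rfloor,\lfloor n/3\rfloor\},\qquad L=\lfloor(n/w-1)/2\rfloor\geqslant n/(5w),$$

and delete the two chains. At most $n$ nodes remain. By Lemma 3.2, the remaining part of $P^\mu$ is the unique shortest path between its ends for $c^1+\lambda_\mu c^2$. Since $\lambda_\mu>0$, it is the only optimal answer to the request given by its ends and its own number of arcs. These $w^2\leqslant p$ requests need $Lw^2=\Omega(n\sqrt p)$ arcs. □

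Without limits on the number of arcs, any $\sqrt n$ requests in an undirected network can be answered within $O(n)$ arcs [4]. With such limits, the worst case is thus $\Theta(n^{5/4})$.

The saving in Theorem 2.2(b) depends on both the fixed destination and the rank. Take a chain $s=s_0,\dots,s_{k-1}$ whose arcs have costs $(c^1,c^2)=(0,1)$, and join each $s_i$ to each of $k$ nodes $t_0,\dots,t_{k-1}$ by an arc with costs $((k-i)^2,0)$. For the length $c^1+2(k-i)c^2$, the unique shortest $s$-$t_j$ path uses $(s_i,t_j)$. So all $k^2=\Omega(n^2)$ of these arcs are needed if the destination is unknown.

Now add a chain $t_{k-1},\dots,t_0=t$ with both costs zero, count its arcs by a third binary vector $c^3$, and add $(k-j)^2$ to the $c^1$-cost of $(s_i,t_j)$. The unique shortest $s$-$t$ path for $c^1+2(k-i)c^2+2(k-j)c^3$ uses $(s_i,t_j)$. So $\Omega(n^2)$ arcs are also needed for a single destination at rank three.

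We do not know whether the factor $\log^3n$ in Theorem 2.2(b) can be removed for general directed networks.
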